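# Probabilistic Explanations for Linear Models with One Extra Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-sufficient reason ($\delta$-SR) is a set of features whose values preserve a classifier's decision with probability at least $\delta$ when the other features are resampled. Subercaseaux, Arenas and Meel showed that minimum $\delta$-SRs of linear models can be found efficiently under the uniform distribution, provided that $\delta$ may be perturbed. We ask what can be gained by relaxing the *size* as little as possible, that is, by one feature.

Consider any product distribution whose marginals are bounded away from $0$ and $1$. We give a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, that returns a $\delta$-SR with at most one more feature than a minimum $(\delta+\varepsilon)$-SR. If $\delta\in[\varepsilon,1-\varepsilon]$ and no feature opposing the decision is exceptionally heavy, the output is within one feature of the minimum for $\delta$ itself. This is optimal unless $\mathrm P=\mathrm{NP}$. Both guarantees come from a polynomial-size list of candidate explanations that works for all decision thresholds at once. Without the extra feature, no such list exists.

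## 1 Introduction

Formal explainability looks for explanations with guarantees on both reliability and size. For *probabilistic sufficient reasons* (Wäldchen et al., 2021), reliability is a probability $\delta$ and size is the number of features shown to the user.

Subercaseaux, Arenas and Meel (2025) studied these explanations for linear models. They proved that the minimum size is #P-hard to compute, and that a small perturbation of $\delta$ makes the problem tractable. Their algorithm uses a property of the uniform distribution: a best explanation of size $k$ consists of the $k$ features of highest score. This property fails when features have different probabilities, a case they left open.

**Example 1.** Consider the model $2z_1+z_2+z_3\ge t$ and the instance $(1,1,1)$. Suppose that resampling turns the three features into $0$ with probabilities $1/4$, $3/5$ and $3/5$. The decision is then preserved with the following probabilities.

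| Threshold | Fix feature 1 | Fix feature 2 |
|---|---|---|
| $t=2$ | $1$ | $0.85$ |
| $t=3$ | $0.64$ | $0.75$ |

Thus the best feature need not have the largest weight, and it changes with the threshold.

The same authors showed that approximating $\delta$ need not approximate the explanation size. This suggests relaxing the size directly: *how much is one extra feature worth?*

It might seem to be worth very little. In a majority vote over $d$ features, fixing one more feature adds only $O(1/\sqrt d)$ to the probability. This is of the same order as the error of a Gaussian approximation. We show that one feature nevertheless pays for the entire search over subsets.

## 2 Probabilistic Sufficient Reasons under Product Distributions

A *linear model* $\mathcal L=(\mathbf w,t)$ classifies $\mathbf x\in\{0,1\}^d$ as $1$ if $\mathbf w\cdot\mathbf x\ge t$, and as $0$ otherwise. After clearing denominators, $\mathbf w$ and $t$ are integral. A product distribution $\mathbf D$ on $\{0,1\}^d$ is *$\beta$-balanced* if all its marginals lie in $[\beta,1-\beta]$. Throughout, $\beta\in(0,1/4]$ is a fixed rational, and algorithms receive rational inputs in binary.

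**Definition 1.** A set $E\subseteq[d]$ is a *$\delta$-SR* for $(\mathcal L,\mathbf x,\mathbf D)$ if
$$\Pr_{\mathbf z\sim\mathbf D}\big[\mathcal L(\mathbf z)=\mathcal L(\mathbf x)\ \big|\ z_i=x_i\text{ for all }i\in E\big]\ge\delta .$$
We write $\mathrm{Min}(\delta)$ for the smallest size of a $\delta$-SR.

Following Subercaseaux et al., the *score* of feature $i$ is $a_i=w_i(2x_i-1)(2\mathcal L(\mathbf x)-1)$. A feature *helps* if $a_i>0$ and *hurts* if $a_i<0$. We number the helping features $1,\dots,n$ so that $a_1\ge\dots\ge a_n$, and we call a feature *heavier* if its index is smaller. For nonempty $R\subseteq[n]$, let $R^-$ be $R$ without its heaviest feature.

Let $B_i$ indicate that $z_i\ne x_i$, in which case we say that $i$ is *on*. Let $q_i=\Pr[B_i=1]\in[\beta,1-\beta]$. Then
$$\mathcal L(\mathbf z)=\mathcal L(\mathbf x)\iff \sum_i a_iB_i\le T,$$
where $T=\mathbf w\cdot\mathbf x-t$ if $\mathcal L(\mathbf x)=1$, and $T=t-\mathbf w\cdot\mathbf x-1$ otherwise. In both cases $T\ge0$.

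Fixing feature $i$ sets $B_i=0$, so only helping features are worth fixing. We describe an explanation by the set $R\subseteq[n]$ of helping features that it leaves *free*. Define
$$X_R=\sum_{i\in R}a_iB_i,\qquad F_R(y)=\Pr[X_R\le y],\qquad U=\sum_{i:\,a_i<0}a_iB_i .$$
The explanation $[n]\setminus R$ has size $n-|R|$, and it preserves the decision with probability
$$v(R)=\mathbb E\,F_R(T-U).\tag{1}$$

## 3 Approximating δ-Sufficient Reasons within One Feature

We first recall what is known. Minimum $\delta$-SRs are hard to approximate within $d^{1-\alpha}$ for neural networks (Wäldchen et al., 2021) and for decision trees (Kozachinskiy, 2023). Bassan, Huang and Katz (2026) obtain approximation guarantees for *global* explanations, along with further hardness results for local ones. Koriche, Lagniez and Tran (2026) still list the uniform-distribution theorem of Subercaseaux et al. as the main positive result in this line of work.

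The closest algorithms come from chance-constrained knapsack. When no feature hurts, maximizing $|R|$ subject to $v(R)\ge\delta$ is an instance of that problem. The scheme of Li and Yuan (2013) relaxes the capacity, which here would mean explaining a different model. De (2018, Theorem 9) keeps the capacity, and his result gives a $(\delta-\varepsilon)$-SR of size at most $\mathrm{Min}(\delta)$ in time $d^{\widetilde O(1/(\beta\varepsilon^2))}$. At $\varepsilon\approx1/\sqrt d$, the worth of one feature in a majority vote, this bound is exponential.

Our algorithm is polynomial in $1/\varepsilon$ and allows hurting features. Its strongest guarantee uses the following condition.

**Definition 2.** Let $k=\mathrm{Min}(\delta)$ and $\Gamma=\lceil\log_2(d+1)\rceil$. A hurting feature $i$ is *dominant* if $n>k+\Gamma$ and $|a_i|>a_{k+1}+\dots+a_{k+\Gamma}$.

For example, no feature is dominant if none hurts, or if the nonzero $|w_i|$ are within a factor $\log_2 d$ of each other.

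**Theorem 1.** *Given $\mathcal L$, $\mathbf x$, a $\beta$-balanced product distribution, and $\delta,\varepsilon\in(0,1)$, one can compute a $\delta$-SR $E$ deterministically, in time polynomial in the input size and $1/\varepsilon$, such that:*

* *(a) if $\delta\le1-\varepsilon$, then $|E|\le\mathrm{Min}(\delta+\varepsilon)+1$;*
* *(b) if $\varepsilon\le\delta\le1-\varepsilon$ and no feature is dominant, then $|E|\le\mathrm{Min}(\delta)+1$.*

The function $\mathrm{Min}$ has at most $d$ jumps. So even with dominant features, (a) gives $|E|\le\mathrm{Min}(\delta)+1$ for all $\delta$ outside a set of measure $(d+1)\varepsilon$.

Theorem 1 rests on a replacement for greedy feature selection.

**Theorem 2.** *From $(a_i,q_i)_{i\le n}$ and $\varepsilon\in(0,1)$ one can compute, in time polynomial in the input size and $1/\varepsilon$, a list $\mathcal F$ of subsets of $[n]$ with the following property. For every nonempty $R\subseteq[n]$ there is $R'\in\mathcal F$ with $|R'|=|R|$ such that, for all real $y$,*
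$$F_{(R')^-}(y)\ \ge\ \tfrac12F_{R'}(y)+\tfrac12F_{(R')^-}(y)\ \ge\ F_R(y)-\varepsilon .$$

The first inequality is trivial. The list does not depend on $T$, on $\delta$, or on the hurting features.

The proof has three ingredients:

1. Fixing the heaviest free feature pays for a constant total change in the other probabilities. This lets us enumerate the $O(\log(1/\varepsilon))$ heaviest free features up to rounding.
2. Dynamic programming can imitate the remaining features with an error that is an arbitrarily small fraction of the Berry–Esseen error.
3. The randomness of the heavy features lets the extra feature absorb this error at every threshold.

Treating heavy and light weights separately is standard (Servedio, 2007; De, 2018), as is matching moments by dynamic programming (Daskalakis and Papadimitriou, 2015; De, 2018). What we add is the accuracy beyond Berry–Esseen for arbitrary weights, and the charging of the errors to a single feature.

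### 3.1 The Worth of the Heaviest Feature

For a vector $p$ of probabilities, let $F_H^p$ be the distribution function of $X_H$ when $\Pr[B_i=1]=p_i$. For fixed $y$, define
$$\pi_i=-\frac{\partial F^p_H(y)}{\partial p_i}=\Pr\big[X_{H\setminus\{i\}}\in(y-a_i,\,y]\big].$$

**Lemma 1.** *Let $h$ be the heaviest feature of $H\subseteq[n]$.*

* *(a) For $i\in H\setminus\{h\}$ we have $\pi_h\ge\min(p_i,1-p_i)\,\pi_i$.*
* *(b) If $\sum_{i\in H}|p_i-q_i|\le\beta^2/8$, then $\frac12F_H+\frac12F_{H^-}\ge F^p_H$ everywhere.*

*Proof.* (a) Let $W=X_{H\setminus\{h,i\}}$. Then $\pi_i$ is a convex combination of
$$\Pr\big[W\in(y-a_i,y]\big]\quad\text{and}\quad\Pr\big[W\in(y-a_h-a_i,\,y-a_h]\big].$$
On the other hand,
$$\pi_h=(1-p_i)\Pr\big[W\in(y-a_h,y]\big]+p_i\Pr\big[W\in(y-a_h-a_i,\,y-a_i]\big].$$
Since $a_h\ge a_i$, the last two intervals contain the first two, respectively.

(b) The left side equals $F_H^{p'}$, where $p'_h=q_h/2$ and $p'_i=q_i$ for $i\ne h$. On the segment from $p$ to $p'$, the coordinates other than $h$ stay in $[\beta/2,1-\beta/2]$. By (a), the derivative along the segment is
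$$\Big(p_h-\frac{q_h}2\Big)\pi_h+\sum_{i\ne h}(p_i-q_i)\pi_i\ \ge\ \pi_h\Big(\frac\beta2-\frac{\beta^2}8-\frac2\beta\cdot\frac{\beta^2}8\Big)\ \ge\ 0.\qquad\square$$

### 3.2 Imitating the Light Features

The next lemma is proved in the appendix. Its error at $y$ is a small multiple of the probability of landing near $y$, which is the kind of quantity that an extra feature gains.

**Lemma 2.** *Fix $\eta>0$. Given $j\in[n]$ and $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a list $\mathcal T_j$ of subsets of $\{j,\dots,n\}$ with the following property. For every $Q\subseteq[n]$ with heaviest feature $j$, some $Q'\in\mathcal T_j$ has $|Q'|=|Q|$ and*
$$|F_Q(y)-F_{Q'}(y)|\le\eta\,\mathbb E\,e^{-|X_Q-y|/a_j}+\varepsilon\qquad\text{for all }y.$$

### 3.3 Feature Selection

*Proof of Theorem 2.* Let $\varepsilon_0=\varepsilon/3$, $\gamma=\beta^2/160$ and $m=\lceil C_0\log(2/\varepsilon)\rceil$, where $C_0$ is sufficiently large in terms of $\beta$. Compute the lists $\mathcal T_j$ with parameters $\eta=\gamma/24$ and $\varepsilon_0$, and let $\mathcal T_{n+1}=\{\emptyset\}$.

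**The list.** Partition $[0,1]$ into $J=\lceil16m/\beta^2\rceil$ equal intervals. The *type* of feature $i$ is the interval containing $q_i$. Take any $j\in[n+1]$ and any vector of $J$ nonnegative counts with sum at most $m$. When enough features exist, let $H'$ consist of the prescribed number of lightest features of each type among $\{1,\dots,j-1\}$. Put $H'\cup Q'$ in $\mathcal F$ for every $Q'\in\mathcal T_j$. There are at most $2^{m+J}=\mathrm{poly}(1/\varepsilon)$ count vectors, so this takes polynomial time.

**The candidate for $R$.** Let $H$ consist of the $\min(m,|R|)$ heaviest features of $R$, and let $Q=R\setminus H$. Let $j=\min Q$, or $j=n+1$ if $Q$ is empty. Take the set $H'$ with the type counts of $H$, take $Q'$ from Lemma 2 (empty if $Q$ is), and put $R'=H'\cup Q'$.

There is a type-preserving bijection $i\mapsto i'$ from $H$ to $H'$ with $a_{i'}\le a_i$. Set $p_{i'}=q_i$ and $\tau=\beta/(32m)$. For $0\le s\le\tau$, let $Y^s$ be the sum $X_{H'}$ under the probabilities $p_i-2\beta s$. By coupling along the bijection,
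$$\Pr[Y^0+X_Q\le y]\ge F_R(y).$$
The probabilities defining $Y^\tau$ are within total distance $\beta^2/16+\beta^2/16$ of $(q_i)_{i\in H'}$. Lemma 1(b), averaged over $X_{Q'}$, therefore gives
$$\tfrac12F_{R'}(y)+\tfrac12F_{(R')^-}(y)\ge\Pr[Y^\tau+X_{Q'}\le y].$$
It remains to prove
$$\Pr[Y^\tau+X_{Q'}\le y]\ge\Pr[Y^0+X_Q\le y]-\varepsilon.\tag{2}$$
This is clear if $Q$ is empty. Otherwise $|H'|=m$. Rescale so that $a_j=1$; all scores in $H'$ are then at least $1$.

**Reduction to a binomial.** Generate $Y^s$ as follows. Each feature of $H'$ independently becomes a *coin* with probability $2\beta$. A coin is on with probability $\frac12-s$. Any other feature $i$ is on with probability $(p_i-\beta)/(1-2\beta)$.

By the Chernoff bound, the number $m'$ of coins is at least $\beta m$, except with probability $e^{-\beta m/4}\le\varepsilon_0$. Condition on such a set of coins, on the values of the other features of $H'$, and on a uniformly random ordering of the coins. Let $f(k)$ be the value of the sum when exactly the first $k$ coins are on. We may then take
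$$Y^s=f(N^s),\qquad N^s\sim\mathrm{Bin}\big(m',\tfrac12-s\big).$$

The points $y_k=y-f(k)$ decrease with gaps of at least $1$. Let $K$ be the largest $k$ with $X_Q\le y_k$, or $-1$ if there is none. Then $f(N^s)+X_Q\le y$ exactly when $N^s\le K$, and
$$|X_Q-y_k|\ge|k-K|-1.\tag{3}$$

For integers $k$, let $b(k)=\Pr[N^0=k]$ and $\bar b(k)=b(k)+\varepsilon_0$. Since $2\tau m'\le\beta/16$, we have $b(k)/2\le\Pr[N^s=k]\le2b(k)$. For $C_0$ large, two further bounds hold:

* if $|k-m'/2|>m'/10$, then $b(k)\le e^{-m'/50}\le\varepsilon_0/2$;
* otherwise, both ratios $b(k\pm1)/b(k)$ lie in $[e^{-1/2},e^{1/2}]$.

Together they imply
$$\bar b(k)\le e^{|k-k'|/2}\,\bar b(k')\qquad\text{for all integers }k,k'.\tag{4}$$

**The gain.** For $-1\le k\le m'$, differentiating the binomial distribution function gives
$$\Pr[N^\tau\le k]-\Pr[N^0\le k]=\int_0^\tau\frac{m'-k}{\frac12+s}\Pr[N^s=k]\,ds\ \ge\ \frac{\tau(m'-k)}2\,b(k)\ \ge\ \gamma\bar b(k)-\varepsilon_0 .$$
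The last step uses $\tau(m'-k)/2\ge\gamma$ when $k\le0.6m'$, and $\gamma\bar b(k)\le\varepsilon_0$ otherwise. So replacing $Y^0$ by $Y^\tau$ raises the probability by at least $\gamma\,\mathbb E\,\bar b(K)-\varepsilon_0$.

**The loss.** By Lemma 2, subsequently replacing $X_Q$ by $X_{Q'}$ lowers the probability by at most
$$\varepsilon_0+2\eta\,\mathbb E\sum_{k=0}^{m'}\bar b(k)e^{-|X_Q-y_k|}.$$
By (3) and (4), the inner sum is at most $\bar b(K)\,e\sum_{i\in\mathbb Z}e^{-|i|/2}\le12\,\bar b(K)$. The loss is therefore at most $\varepsilon_0+\gamma\,\mathbb E\,\bar b(K)$.

The terms involving $K$ cancel. Including the event $m'<\beta m$, the total error is at most $3\varepsilon_0=\varepsilon$, which proves (2). $\square$

### 3.4 The Algorithm

We can estimate $v(R)$ deterministically as follows. Add the summands of $X_R+U$ one at a time. After each addition, replace the current distribution by $M$ equally likely atoms at its $i/M$-quantiles. Each replacement changes the distribution function by at most $1/M$, so the final error is at most $d/M$. (Li and Shi (2014) give a stronger, relative-error scheme.)

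> **Algorithm 1: OneExtraFeature**
>
> **Input:** $\mathcal L,\mathbf x,\mathbf D,\delta,\varepsilon$.
>
> 1. Set $\lambda=\beta^{\Gamma+2}/d^2$ and $\varepsilon'=\lambda\varepsilon/16$.
> 2. Compute the list $\mathcal F$ of Theorem 2 with error $\varepsilon'$.
> 3. For each nonempty $R'\in\mathcal F$, estimate $v((R')^-)$ within $\varepsilon'/2$. Accept $(R')^-$ if the estimate is at least $\delta+\varepsilon'/2$. Also accept $\emptyset$.
> 4. Return the complement in $[n]$ of a largest accepted set.

*Proof of Theorem 1.* The running time is polynomial because $1/\lambda=\mathrm{poly}(d)$. Every accepted set has $v\ge\delta$, including $\emptyset$, for which $v=1$. Every tested set with $v\ge\delta+\varepsilon'$ is accepted.

Let $R$ be the free set of a minimum $(\delta+\varepsilon)$-SR in case (a), or of a minimum $\delta$-SR in case (b). We may assume $R\ne\emptyset$. Take $R'$ from Theorem 2, and write $v'=v(R')$ and $v''=v((R')^-)$. By (1),
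$$v''\ge\frac{v'+v''}2\ge v(R)-\varepsilon'.\tag{5}$$
Since $|(R')^-|=|R|-1$, it suffices to show $v''\ge\delta+\varepsilon'$. In case (a), this follows directly from (5).

For case (b), we first prove
$$v''-v'\ge\lambda\,v'(1-v').\tag{6}$$
Let $A$ consist of the $\min(\Gamma,|R'|)$ heaviest features of $R'$, and let $\alpha$ be their total score. Put $W=X_{R'\setminus A}+U$ and $I=(T-\alpha,T]$. Then $\Pr[W\le T]\ge v'$ and $\Pr[W>T-\alpha]\ge1-v'$. We claim that
$$\Pr[W\in I]\ge v'(1-v')/d .$$

If $A=R'$, the claim holds because $W\le0\le T$. Otherwise $n>k+\Gamma$, where $k=\mathrm{Min}(\delta)$. As $R'$ omits only $k$ helping features, $\alpha\ge a_{k+1}+\dots+a_{k+\Gamma}$. No feature is dominant, so every summand of $W$ has magnitude at most $\alpha$.

Take two independent samples of these summands, and turn the first into the second one coordinate at a time. This produces at most $d$ sums, each distributed as $W$. With probability at least $v'(1-v')$, the first sum is at most $T$ and the last exceeds $T-\alpha$. One of the sums then lies in $I$, and a union bound proves the claim.

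Let $\pi_i=\Pr[X_{R'\setminus\{i\}}+U\in(T-a_i,T]]$. When $W\in I$, turning on the features of $A$ one by one takes the sum across $T$. Hence $\sum_{i\in A}\pi_i\ge\beta^\Gamma\Pr[W\in I]$. For the heaviest feature $h$ of $R'$, Lemma 1(a) gives $\pi_h\ge\beta\pi_i$. Since $v''-v'=q_h\pi_h$ and $|A|\le d$, inequality (6) follows.

There are now three cases.

* If $v'\ge1-\varepsilon/2$, then $v''\ge v'\ge\delta+\varepsilon/2$.
* If $v'\le\varepsilon/2$, then (5) gives $v''\ge2\delta-2\varepsilon'-\varepsilon/2\ge\delta+\varepsilon'$.
* Otherwise, (6) gives $v''-v'\ge\lambda\varepsilon/4=4\varepsilon'$, and then (5) gives $v''\ge\delta+\varepsilon'$. $\square$

## 4 The Need for the Extra Feature

The additive term in Theorem 1(b) cannot be removed. We verify this with a variant of the hardness result of Subercaseaux et al.

**Proposition 1.** *Deciding whether $\mathrm{Min}(1/2)=0$ is coNP-hard, even under the uniform distribution and with no hurting features.*

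*Proof.* Given a PARTITION instance $w_1,\dots,w_d>0$ with sum $2u$, let $t=u+1$ and $\mathbf x=(1,\dots,1)$. By symmetry, the empty explanation has probability $(1-\Pr[\mathbf w\cdot\mathbf z=u])/2$. This reaches $1/2$ exactly when there is no partition. $\square$

For Theorem 2, both the extra feature and some bound on the marginals are needed, without any complexity assumption.

**Proposition 2.** *Fix an integer $k\ge0$. For all large $\ell$ there is an instance with $\ell(10k\ell+1)$ helping features and the following property. If a list contains, for each $R$, a set $R'$ with $|R'|\ge|R|-k$ and $F_{R'}\ge F_R-\ell^{-3}$, then it has $\ell^{\Omega(\log\ell)}$ members. For $k=0$, the distribution is $1/3$-balanced.*

*Proof.* Let $N=10k\ell+1$ and $c_j=\ell/(\ell+j)\in[1/2,1]$. For each *level* $j\in[\ell]$, create $N$ features of score $(N+1)^j$ with $1-q=e^{-c_j/N}$. When $k=0$, all these probabilities lie in $[1/3,2/3]$.

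Define $G_R(j)=-\ln F_R((N+1)^j-1)$. The event in question says that all free features at levels $j$ and above are off. So a feature of $R$ at level $i$ contributes $c_i/N$ to $G_R(j)$ for each $j\le i$, and
$$\frac{|R|}N=G_R(1)+\frac1\ell\sum_{j=1}^\ell G_R(j).\tag{7}$$

Let $R$ be a union of $\lfloor\ln\ell\rfloor$ whole levels, and let $R'$ be its representative in the list. At the thresholds above we have $F_R\ge1/\ell$, so the numbers
$$\Delta_j=G_R(j)-G_{R'}(j)+2/\ell^2$$
are nonnegative. By (7), $\Delta_1+\frac1\ell\sum_j\Delta_j\le k/N+4/\ell^2$. Hence $\Delta_j\le1/10+4/\ell$, and $|G_R(j)-G_{R'}(j)|<1/4$ for every $j$.

For two different unions, the functions $G$ differ by at least $1/2$ at the highest level where the unions disagree. All $\binom{\ell}{\lfloor\ln\ell\rfloor}$ unions therefore need different representatives. $\square$

## 5 Conclusions and Future Work

Under balanced product distributions, one extra feature restores much of what greedy selection provides in the uniform case: a short list of candidates for all thresholds, and a fully polynomial algorithm. Three questions remain.

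First, the degree of our polynomial is large and depends on $\beta$. A practical algorithm with the same guarantee would need further ideas.

Second, we do not know whether Theorem 1(b) holds with dominant features, or in polynomial time when $\delta$ is exponentially close to $0$ or $1$. In those cases one feature can be worth exponentially little.

Third, our proofs use binary features. It would be useful to extend them to categorical features, as in naive Bayes classifiers.

## References

* Bassan, S., Huang, X., and Katz, G. (2026). Unifying formal explanations: a complexity-theoretic perspective. *ICLR*. arXiv:2602.18160.
* Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6.
* Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probab. Theory Relat. Fields*. arXiv:1306.1265.
* De, A. (2018). Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. *SODA*. arXiv:1712.00918.
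* Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.
* Koriche, F., Lagniez, J.-M., and Tran, C. (2026). Probabilistic linear explanations. arXiv:2609.19077.
* Kozachinskiy, A. (2023). Inapproximability of sufficient reasons for decision trees. Preprint.
* Li, J. and Shi, T. (2014). A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.* arXiv:1303.6071.
* Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. *STOC*. arXiv:1211.1149.
* Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.
* Subercaseaux, B., Arenas, M., and Meel, K. S. (2025). Probabilistic explanations for linear models. *AAAI*. arXiv:2501.00154.
* Wäldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G. (2021). The computational complexity of understanding binary classifier decisions. *JAIR* 70.

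## Appendix

We prove Lemma 2. The letters $c,C$ denote positive constants that depend **only on $\beta$** and may change between occurrences. It suffices to prove the lemma with $C\eta$ in place of $\eta$, for small $\eta$ with $1/\eta$ an integer. Rescale so that the largest score in $Q$ is $1$, and put
$$S^2=\sum_{i\in Q}a_i^2\ge1,\qquad\kappa=\eta^4 .$$
All Bernoulli parameters below lie in $[\beta/3,1-\beta/3]$, and $t$ now denotes a frequency.

### A.1 Standard Estimates

Let $\|u\|$ be the distance from $u$ to $2\pi\mathbb Z$, and let $\mathrm{conc}(X,\rho)=\sup_y\Pr[y\le X\le y+\rho]$. We use the elementary bound $|1-p+pe^{iu}|\le e^{-c\|u\|^2}$ and three classical facts.

**Fact 1 (Esseen, 1966).** $\mathrm{conc}(X,\rho)\le C\rho\int_{|t|\le1/\rho}|\mathbb Ee^{itX}|\,dt$.

**Fact 2.** *Let $b_1,b_2,\dots$ be finitely many reals, $d_j=\min(1,b_j^2/\rho^2)$, and $D=\sum_jd_j>0$. On any interval of length $1/\rho$, the average of $\exp(-c\sum_j\|tb_j\|^2)$ is at most $C/\sqrt D$.*

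Indeed, for $b_j\ne0$, the average of $\exp(-c(D/d_j)\|tb_j\|^2)$ is at most $C(1+\rho/|b_j|)\sqrt{d_j/D}\le C/\sqrt D$. Hölder's inequality with exponents $D/d_j$ gives the claim.

Facts 1 and 2 yield the Kolmogorov–Rogozin bound: a Bernoulli sum $X$ with weights in $[0,1]$ of Euclidean norm $\sigma$ satisfies
$$\mathrm{conc}(X,1)\le C/\sigma.\tag{8}$$

**Fact 3 (Berry–Esseen, in the nonuniform form of Bikelis, 1966).** *If $X$ is a sum of independent $[0,1]$-valued variables and has variance $\sigma^2>0$, then for all $u$,*
$$\big|\Pr[X\le\mathbb EX+u\sigma]-\Phi(u)\big|\le\frac{C}{\sigma(1+|u|)^3},$$
*where $\Phi$ is the standard normal distribution function.*

### A.2 Moment Matching beyond the Berry–Esseen Error

Nearly equal scores can put mass of order $1/S$ into a very short interval. We must match the distribution inside that interval as well, so we first identify its scale.

Divide $(0,1]$ into $1/\eta$ *cells* of length $\eta$. Within each cell, pair the lightest feature of $Q$ with the heaviest, the second lightest with the second heaviest, and so on. Choose a median score as the *center* of each nonempty cell. Let $b_j\le\eta$ be the score difference in pair $j$, and define
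$$D(r)=\sum_j\min(1,b_j^2/r^2).$$
If fewer than $\eta^{-2}$ pairs have $b_j>0$, set $\rho=0$. Otherwise, let $\rho$ be the largest $r\in(0,\eta]$ with $D(r)\ge\eta^{-2}$. By continuity, $D(\rho)=\eta^{-2}$ whenever $0<\rho<\eta$.

If $\rho<\eta$, call a feature *exceptional* when its pair has $b_j>\kappa\rho$. There are at most $2\eta^{-2}\kappa^{-2}$ such features, and every other score is within $\kappa\rho$ of its center. If $\rho=\eta$, no feature is exceptional.

Cover the nonexceptional scores by $O_\eta(1)$ disjoint intervals $[\alpha,\alpha+\omega]$ with $\omega\le2\kappa\rho$. Choose each interval inside one cell, with nonexceptional scores as its endpoints. Also partition $[0,1]$ into intervals of length $\kappa$. A *box* is a product of an interval of each kind, and feature $i$ lies in it if $(a_i,q_i)$ does. For such a feature, write $a_i=\alpha+\omega e_i$ with $e_i\in[0,1]$, taking $e_i=0$ if $\omega=0$. Exceptional features belong to no box.

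Call $Q'$ *similar* to $Q$ if it consists of the exceptional features together with as many features from each box as $Q$ has.

**Lemma 3.** *Let $Q'$ be similar to $Q$. Give the features probabilities $p_i\in[\beta/3,1-\beta/3]$ that vary by at most $C\kappa$ within each box, and let $X,X'$ be the resulting sums over $Q,Q'$. For each box $J$, put*
$$\xi_J=\sum_{r=1}^2\sum_{s=0}^2\Big|\sum_{i\in Q\cap J}p_i^re_i^s-\sum_{i\in Q'\cap J}p_i^re_i^s\Big|.$$
*If $\sum_J\xi_J\le\kappa$, then $\sup_y|\Pr[X\le y]-\Pr[X'\le y]|\le C\eta/S$.*

*Proof.* Steps 1–4 concern the case $\rho>0$.

**Step 1: characteristic functions.** Let $\varphi,\varphi'$ be the characteristic functions of $X,X'$. Put $g(t)=\sum_{i\in Q}\|ta_i\|^2$ and $\hat t=\min(|t|,1)$. We claim that for $|t|\le1/\rho$,
$$|\varphi(t)|,\ |\varphi'(t)|\le Ce^{-cg(t)},\qquad|\varphi(t)-\varphi'(t)|\le C\kappa\,\hat t\,e^{-cg(t)}.\tag{9}$$
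In this range every box has $|t|\omega\le2\kappa\hat t$. Let $\varphi_J,\varphi'_J,g_J$ be the contributions of box $J$. We show that
$$|\varphi_J|,\ |\varphi'_J|\le e^{-cg_J+C\xi_J},\qquad|\varphi_J-\varphi'_J|\le C\hat t\,(\kappa g_J+\xi_J)\,e^{-cg_J+C\xi_J}.\tag{10}$$
Match $Q\cap J$ with $Q'\cap J$ arbitrarily.

Suppose first that $\|t\alpha\|>1$. Then $\hat t=1$, and every feature in the box has $\|ta_i\|\ge1/2$. Thus $g_J$ is within constant factors of $|Q\cap J|$. Every factor of $\varphi_J$ and $\varphi'_J$ has modulus at most $e^{-c}$, and matched factors differ by at most $C\kappa$. Telescoping gives (10).

Otherwise, choose $u_0\equiv t\alpha\pmod{2\pi}$ with $|u_0|\le\hat t$. Put $u_i=u_0+t\omega e_i$, so that $\|ta_i\|=|u_i|\le2\hat t$. For $|u|\le2$,
$$\log(1-p+pe^{iu})=ipu-\tfrac12p(1-p)u^2+\psi(p,u),$$
where $|\partial_p\psi|\le C|u|^3$ and $|\partial_u\psi|\le Cu^2$.

Each of the sums $\sum p_iu_i$ and $\sum p_i(1-p_i)u_i^2$ changes by at most $C\hat t\,\xi_J$ between $Q\cap J$ and $Q'\cap J$. In particular,
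$$cg_J-C\xi_J\le\sum_{i\in Q'\cap J}u_i^2\le Cg_J+C\xi_J,$$
which gives the first part of (10). The remainders $\psi$ of matched features $i,i'$ differ by at most $C\kappa\hat t(u_i^2+u_{i'}^2)$. So the logarithms of $\varphi_J$ and $\varphi'_J$ differ by at most $C\hat t(\kappa g_J+\xi_J)$. The second part follows from $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$.

The exceptional features contribute the same factor to $\varphi$ and $\varphi'$. Multiplying over boxes gives the first part of (9). Telescoping over boxes gives $|\varphi-\varphi'|\le C\kappa\hat t(g+1)e^{-cg+C\kappa}$, which gives the second part after decreasing $c$. No constant depends on the number of boxes.

**Step 2: anticoncentration at scale $\rho$.** We claim that
$$\rho\int_{|t|\le1/\rho}e^{-cg(t)}\,dt\le C\eta/S.\tag{11}$$
Choose pairs whose total contribution to $D(\rho)$ lies in $[\eta^{-2},\eta^{-2}+1]$, and let $g_0(t)=\sum\|tb_j\|^2$ over these pairs. Then $g_0\le2g$. Since $b_j,\rho\le\eta$, these pairs satisfy $\sum b_j^2\le\eta^2(\eta^{-2}+1)\le2$. Hence $\sqrt{g_0}$ is $\sqrt2$-Lipschitz, and $g_0(t')\le4g(t)+4$ whenever $|t-t'|\le1$.

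For a unit interval $I$, Fact 2 applied to $g$ now gives
$$\int_Ie^{-cg}\le\sup_Ie^{-cg/2}\int_Ie^{-cg/2}\le\frac CS\int_Ie^{-cg_0/8}.$$
Summing over unit intervals and applying Fact 2 to $g_0$ proves (11). By (9) and Fact 1, both $\mathrm{conc}(X,\rho)$ and $\mathrm{conc}(X',\rho)$ are at most $C\eta/S$.

**Step 3: smoothing.** Let $\zeta$ be an independent variable with density $\nu(u)$ proportional to $(\sin(u/4)/u)^4$. Then $\nu(u)\le C(1+|u|)^{-4}$, and the characteristic function $\chi$ of $\zeta$ is Lipschitz and supported on $[-1,1]$. Define
$$\Delta_r=\Pr[X+r\zeta\le y]-\Pr[X'+r\zeta\le y].$$
Step 2 and $\mathbb E|\zeta|<\infty$ give $|\Delta_0-\Delta_\rho|\le C\eta/S$.

If $\rho\ge\eta^2$, then Fourier inversion, (9) and (11) give
$$|\Delta_\rho|\le C\kappa\int_{|t|\le1/\rho}e^{-cg}\le\frac{C\kappa\eta}{\rho S}\le\frac{C\eta}S,$$
and the lemma follows. Otherwise, put $\rho'=\rho/\eta^2<1$. Since $|\chi(\rho t)-\chi(\rho't)|\le C\rho'|t|$, the same argument gives
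$$|\Delta_\rho-\Delta_{\rho'}|\le C\kappa\rho'\int_{|t|\le1/\rho}e^{-cg}\le C\eta/S.$$
It remains to bound $\Delta_{\rho'}$.

**Step 4: moving scores to their centers.** Here $0<\rho<\eta^2$. Let $\bar a_i$ be the center of the cell of $i$, except that $\bar a_i=a_i$ for exceptional features. Write $X=Z+Y$ with $Z=\sum_{i\in Q}\bar a_iB_i$, and similarly $X'=Z'+Y'$. Put $\mu=\mathbb EY$.

Each pair straddles its center, so
$$\sum_{i\in Q}(a_i-\bar a_i)^2\le\rho^2D(\rho)=\rho^2/\eta^2 .$$
Within a box, $a_i-\bar a_i$ is an affine function of $e_i$ with coefficients of magnitude at most $2\kappa\rho$. The bound on the $\xi_J$ therefore gives
$$\sum_{i\in Q'}(a_i-\bar a_i)^2\le C\rho^2/\eta^2,\qquad|\mathbb EY'-\mu|\le C\kappa\rho .$$

For $s\in[0,1]$, let $X_s=Z+\mu+s(Y-\mu)$. Its weights lie in $(0,1]$ and have norm at least $S-C\rho/\eta\ge S/2$. Split the features into two groups, each with squared norm at least $(S^2/4-1)/2$. By (8), the sum over either group has $\mathrm{conc}(\cdot,1)\le C/S$; this is trivial when $S$ is bounded.

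Now $Y-\mu$ is a sum of two centered variables, one for each group, each with standard deviation at most $C\rho/\eta$. To handle either variable, condition on its group and use the concentration bound for the other group. As $\rho'<1$, this gives
$$\Big|\frac{d}{ds}\Pr[X_s+\rho'\zeta\le y]\Big|\le\frac1{\rho'}\,\mathbb E\Big[|Y-\mu|\ \nu\Big(\frac{y-X_s}{\rho'}\Big)\Big]\le\frac{C\rho}{\eta\rho'S}=\frac{C\eta}S .$$
The same estimate holds for $Z'+\mu+s(Y'-\mu)$, because $Z'$ has the same weights as $Z$ and $Y'-\mu$ has mean $O(\kappa\rho)$. Integrating over $s$ reduces the lemma to
$$\sup_y\big|\Pr[Z\le y]-\Pr[Z'\le y]\big|\le C\eta/S.\tag{12}$$
When $\rho=0$, the same definitions give $X=Z$ and $X'=Z'$, so (12) covers that case too.

**Step 5: comparing counts.** Fix a cell with center $\bar a$ and $k\ge1$ nonexceptional features of $Q$. Let $N$ and $N'$ count its nonexceptional features that are on, for $Q$ and $Q'$ respectively. Put $E(l)=\Pr[N\le l]-\Pr[N'\le l]$.

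The computation of Step 1, with all weights equal to $1$ and $\omega=0$, gives
$$|\mathbb Ee^{itN}-\mathbb Ee^{itN'}|\le C\kappa|t|e^{-ckt^2}\qquad(|t|\le\pi).$$
The difference on the left equals $(1-e^{it})\sum_lE(l)e^{itl}$. Fourier inversion therefore gives $|E(l)|\le C\kappa/\sqrt k$.

The means and variances of $N$ and $N'$ differ by at most $\kappa$, and both variances are of order $k$. Applying Fact 3 to each and comparing the two Gaussians gives
$$|E(l)|\le\frac C{\sqrt k}\Big(1+\frac{|l-\mathbb EN|}{\sqrt k}\Big)^{-3}.$$
The geometric mean of these two bounds yields $\sum_l|E(l)|\le C\sqrt\kappa=C\eta^2$.

Replace $N$ by $N'$ one cell at a time. If $W$ is the sum of all the other terms, a replacement changes the distribution function at $y$ by
$$\Big|\sum_lE(l)\Pr\big[\lfloor(y-W)/\bar a\rfloor=l\big]\Big| .$$
If $k\ge S^2/8$, this is at most $\max_l|E(l)|\le C\kappa/S$. Otherwise, the weights of $W$ have squared norm at least $S^2/4-k\ge S^2/8$. Since $\bar a\le1$, inequality (8) then bounds the change by $C\eta^2/S$. Summing over the $1/\eta$ cells proves (12). $\square$

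### A.3 Proof of Lemma 2

We apply Lemma 3 under a whole range of exponential tilts (Cramér's change of measure). Let $M=\lceil C_1\log(2/\varepsilon)\rceil$, where $C_1$ is sufficiently large in terms of $\beta$ and $\eta$. Define
$$\theta_1=\min\Big(1,\frac M{\lceil S\rceil}\Big),\qquad p_i(\theta)=\frac{q_ie^{\theta a_i}}{1-q_i+q_ie^{\theta a_i}} .$$
For $|\theta|\le1$, these probabilities lie in $[\beta/3,1-\beta/3]$ and vary by at most $C\kappa$ within a box.

**The dynamic program.** Enumerate the possible exceptional sets, score intervals and values of $\lceil S\rceil$. There are $d^{O_\eta(1)}$ choices. For each choice, we consider the features of $\{j,\dots,n\}$ that lie in boxes.

For $r\in\{1,2\}$, $s\in\{0,1,2\}$ and $|u|\le1$, expand
$$p_i(\theta_1u)^r\,e_i^s=\sum_{l\ge0}f^{rs}_{il}\,u^l .$$
The coefficients are rational and efficiently computable. The function $qe^z/(1-q+qe^z)$ is analytic and bounded on $|z|\le2$, uniformly in $q$. So Cauchy's estimate gives $|f^{rs}_{il}|\le C(\theta_1a_i/2)^l$.

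Keep the coefficients with $l\le\lceil3\log_2M\rceil$ and round them toward zero. Use multiples of $1/(dM)$ when $l\le2$, and multiples of $M^{-9}$ when $l\ge3$. The *signature* of a set records:

* its number of features in each box;
* for each box and each $(r,s,l)$, the sum of the rounded coefficients;
* the integer $\sum_i\lceil da_i^2\rceil$.

Call a set *admissible* if the last integer is at most $d(\lceil S\rceil^2+1)$. For the correct choice, the nonexceptional part of $Q$ is admissible. Every admissible set has $\sum_i(\theta_1a_i)^2\le2M^2$.

Each of the $O_\eta(\log M)$ coordinates with $l\ge3$ therefore takes $O(M^{11})$ values. Each of the other $O_\eta(1)$ coordinates takes $\mathrm{poly}(d,M)$ values. The number of admissible signatures is thus
$$d^{O_\eta(1)}M^{O_\eta(\log M)}=\mathrm{poly}(d,1/\varepsilon).$$
Signatures are additive, and subsets of admissible sets are admissible. Processing the features one at a time, we can keep one representative of every attainable admissible signature. The list $\mathcal T_j$ consists of these representatives, each joined with its exceptional set.

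Let $Q'$ be the member that represents $Q$. It is similar to $Q$. For an admissible set, each coefficient sum with $l\le2$ has rounding error at most $1/M$. For $l\ge3$, feature $i$ contributes an error of at most
$$\min\big(M^{-9},\,C(\theta_1a_i)^3\big)\le CM^{-3}(\theta_1a_i)^2,$$
which totals at most $C/M$. The discarded coefficients also total at most $C/M$. For $C_1$ large, it follows that
$$\sum_J\xi_J=O_{\beta,\eta}\Big(\frac{\log M}M\Big)\le\kappa$$
for the probabilities $p_i(\theta)$, **simultaneously for all $|\theta|\le\theta_1$**.

**Undoing the tilt.** Write $X=X_Q$ and $\Lambda(\theta)=\log\mathbb Ee^{\theta X}$. Let $\mathbb E_\theta$ denote expectation under the probabilities $p_i(\theta)$. The tilted means of $X_Q$ and $X_{Q'}$ differ by at most $\sum_J\xi_J\le\kappa$. By integration, their log moment generating functions differ by at most $\kappa|\theta|$.

For $0\le\theta\le\theta_1$,
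$$1-F_Q(y)=e^{\Lambda(\theta)-\theta y}A,\qquad A=\mathbb E_\theta\big[e^{-\theta(X-y)}\mathbf 1_{X>y}\big].$$
The integrand has total variation at most $2$. So Lemma 3 shows that $A$ changes by at most $C\eta/S$ when $Q$ is replaced by $Q'$. Summing (8) over unit intervals gives $\theta A\le C/S$, which controls the effect of the change in $\Lambda$. Hence
$$|F_Q(y)-F_{Q'}(y)|\le\frac{C\eta}S\,e^{\Lambda(\theta)-\theta y}.\tag{13}$$
The same argument with the event $X\le y$ proves (13) for $-\theta_1\le\theta<0$.

Given $y$, choose $\theta\in[-\theta_1,\theta_1]$ so that $y^*=\Lambda'(\theta)=\mathbb E_\theta X$ is as close to $y$ as possible.

Suppose that $y=y^*$ or $|\theta|=1$. Then $\theta(y-y^*)=|y-y^*|$, and so
$$\mathbb Ee^{-|X-y|}=e^{\Lambda(\theta)-\theta y}\,\mathbb E_\theta e^{-\theta(X-y)-|X-y|}\ \ge\ e^{\Lambda(\theta)-\theta y}\,\mathbb E_\theta e^{-2|X-y^*|}\ \ge\ \frac cS\,e^{\Lambda(\theta)-\theta y}.$$
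The last step uses $\Pr_\theta[|X-y^*|\le C]\ge c/S$. This follows from Fact 3 for large $S$, and from Chebyshev's inequality for bounded $S$. The right side of (13) is therefore at most $C\eta\,\mathbb Ee^{-|X-y|}$.

In the remaining case, $|\theta|=\theta_1<1$ and $\theta(y-y^*)>0$. Since $\Lambda''\ge cS^2$ on $[-1,1]$,
$$\theta y-\Lambda(\theta)\ \ge\ \theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta u\,\Lambda''(u)\,du\ \ge\ c\,\theta_1^2S^2\ \ge\ cM^2 .$$
The right side of (13) is then at most $\varepsilon$, by the choice of $M$. This proves Lemma 2. $\square$
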